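# Asynchronous Natural Policy Gradient under Bounded Update Gaps: The Exact Convergence Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural policy gradient (NPG) with a constant step size solves discounted Markov decision processes at rate $O(1/T)$ when all states are updated in every round. We determine its worst-case rate when each state is only guaranteed one update per $B$ rounds. If the discount factor satisfies $\gamma B<1$, the rate remains $O(1/T)$. If $\gamma B>1$, the exponent drops to an explicit number $\alpha^*(\gamma,B)<1$, for which we prove matching upper and lower bounds at every constant step size. For fixed $B>1$, this exponent is of order $1-\gamma$. Thus no bound polynomial in the horizon and the inverse accuracy exists, even when every state is updated at least every other round. The slowdown also occurs without an adversary: exponentiated gradient ascent on the policy can need $S^{\Omega(1/(1-\gamma))}$ iterations to reach constant accuracy on $S$ states. A small entropy penalty restores a polynomial bound, with parameters that do not depend on $B$.

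## 1 Introduction

Policy optimization is a standard approach to reinforcement learning. In a finite Markov decision process (MDP) with rewards $r(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$, the goal is to solve

$$\max_\pi\ V^\pi(s)=\mathbb E^\pi\Big[\sum_{k\ge0}\gamma^k r(s_k,a_k)\ \Big|\ s_0=s\Big]\quad\text{for every state }s.$$

Let $S$ be the number of states, $A$ the largest number of actions at a state, and $H=1/(1-\gamma)$. Natural policy gradient [8] performs a multiplicative weights update at every state. With any constant step size $\eta$ and a uniform initial policy, it satisfies [1]

$$\|V^*-V^{\pi_T}\|_\infty\le\frac{H\log A}{\eta T}+\frac{H^2}{T}.\tag{1}$$

This guarantee assumes that all states move together. Online and distributed methods update only the states that are visited or whose processors are ready. Value iteration tolerates such asynchrony: if every state is updated once per $B$ rounds, its complexity bound grows by a factor $B$ [2]. Does NPG have the same property? To our knowledge, neither such a guarantee nor a counterexample was known.

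We show that it does not, and we compute the exact worst-case exponent. All results use exact, current action values, so the slowdown comes entirely from the timing of the updates.

### 1.1 Related Work

**Synchronous policy optimization.** Running a no-regret learner at each state goes back to [7]. Agarwal et al. [1] combine this idea with monotone improvement to prove (1), and our upper bound uses both ingredients. Linear convergence is known with growing step sizes [17], exact line search [3], or entropy regularization [4], and asymptotically in each fixed MDP [9].

**Asynchronous policy updates.** Konda and Borkar [11] give asymptotic results for asynchronous actor-critic methods. The closest work is block policy mirror descent [12], which updates a randomly sampled state, and the analysis of updates with arbitrary state weights in [13]. The latter concerns direct and softmax gradient steps and gives asymptotic rates. Etesami [6] bounds the Nash regret of updates at visited states in Markov $\alpha$-potential games. Outside reinforcement learning, Cheung et al. [5] raised the analysis of asynchronous mirror descent as an open problem. For Fisher markets, Kolumbus et al. [10] proved convergence without a rate.

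**Lower bounds.** Li et al. [15] show that softmax policy gradient can need $S^{2^{\Omega(H)}}$ iterations. That method is slowed by small action probabilities, which do not multiply the updates studied here. Our construction for exponentiated gradient borrows their use of a chain with booster states. The difficulty of undoing accumulated updates also appears in [14] and in the lower bound for fictitious play in [16].

### 1.2 Main Contributions

- We determine the worst-case convergence exponent of asynchronous NPG for every $\gamma$ and $B$. It equals one exactly when $\gamma B\le1$. The hard instances for time $T$ have $O(\log T)$ states and a number of actions independent of $T$.
- We prove that exponentiated policy gradient, whose state weights are set by the current policy, can take time exponential in $H$. In a broad parameter range, its worst-case complexity is $\exp\Theta(H\log S\log(1/\epsilon))$.
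- We show that entropy regularization reduces the cost of asynchrony to a factor $O(B)$.

## 2 The algorithms

### 2.1 ANPG

Asynchronous NPG (ANPG) treats the action distribution at each state as one block. Let $Q^\pi(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi(s')$. Starting from the uniform policy $\pi_0$, the method sets

$$\pi_{t+1}(a|s)\ \propto\ \pi_t(a|s)\exp\big(\eta\,w_t(s)\,Q^{\pi_t}(s,a)\big),\qquad w_t(s)\in[0,1].\tag{2}$$

The weights $w_t(s)$ form the *schedule*. Under a binary schedule, each state either takes an ordinary NPG step or stays unchanged. Synchronous NPG is the case $w\equiv1$.

### 2.2 EPG

Let $\mu$ be the uniform distribution on states, and let $V^\pi(\mu)=\sum_s\mu(s)V^\pi(s)$. Define the occupancy measure
$$d^\pi(s)=(1-\gamma)\sum_{k\ge0}\gamma^k\Pr(s_k=s\mid s_0\sim\mu,\pi).$$
The gradient of $V^\pi(\mu)$ with respect to $\pi(a|s)$ is $Hd^\pi(s)Q^\pi(s,a)$. Exponentiated policy gradient (EPG) is entropic mirror ascent on this objective with step size $\eta/H$; see [3]. It is the special case $w_t=d^{\pi_t}$ of (2).

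### 2.3 Notation

We write
$$e_t(s)=V^*(s)-V^{\pi_t}(s),\qquad q_t(s,a)=V^*(s)-Q^{\pi_t}(s,a).$$
Both lie in $[0,H]$, and $e_t(s)=\sum_a\pi_t(a|s)q_t(s,a)$. Replacing $Q^{\pi_t}$ by $-q_t$ does not change (2). The transition matrix of a deterministic optimal policy is $P^*$. Logarithms are natural.

## 3 Convergence Analysis

### 3.1 Assumptions

**Assumption 3.1 (Bounded gaps).** For a real number $B>1$, all states $s$, and all integers $k,n\ge0$,
$$\sum_{t=k}^{k+n-1}w_t(s)\ge\lfloor n/B\rfloor .$$

For integer $B$ and binary schedules, this says that each state is updated in every window of $B$ rounds. Values of $B$ near one describe states that miss only a small fraction of the rounds. EPG satisfies the assumption with $B=HS$, since $d^\pi(s)\ge1/(HS)$.

### 3.2 Convergence of ANPG

For $0<\alpha<1$, define

$$\rho=B^{1/(1-\alpha)},\qquad u=\frac{\alpha(B-1)}{(1-\alpha)(1-\rho^{-\alpha})},\qquad \lambda(\alpha)=(1-\alpha)u^\alpha+\alpha u^{\alpha-1},\tag{3}$$

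and set $\lambda(1)=B$.

**Lemma 3.2.** *The function $\lambda$ is continuous and strictly increasing on $(0,1]$, with $\lambda(0+)=1$. The function $\alpha^{-1}\log\lambda(\alpha)$ is nondecreasing, and its limit at zero is*
$$\chi(B)=\log\frac{B-1}{\log B}+\frac{\log B}{B-1}-1>0.$$

Set $\alpha^*=1$ if $\gamma B\le1$. Otherwise, let $\alpha^*\in(0,1)$ be the unique solution of

$$\gamma\,\lambda(\alpha^*)=1.$$

**Theorem 3.3 (Upper bound).** *Let Assumption 3.1 hold, and put $K=B\big(2+\frac{\log A}{\eta H}\big)$. For every MDP, $\eta>0$, $T\ge1$, and $\alpha\in(0,1]$ with $\gamma\lambda(\alpha)<1$,*
$$\|V^*-V^{\pi_T}\|_\infty\le\frac{2H}{1-\gamma\lambda(\alpha)}\Big(\frac KT\Big)^{\alpha}.$$

**Theorem 3.4 (Lower bound).** *Let $\gamma B>1$, $\eta>0$, and $\bar\alpha>\alpha^*$. There are $c,C>0$, depending only on these parameters, with the following property. For every $T\ge2$, there is an MDP with $S\le C\log T$ and $A\le C$, and a binary schedule satisfying Assumption 3.1, such that*
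$$\|V^*-V^{\pi_T}\|_\infty\ge c\,T^{-\bar\alpha}.$$

Thus $\alpha^*$ is the supremum of the exponents $\alpha$ for which a guarantee of the form $C(\alpha,\gamma,B,\eta,A)\,\mathrm{poly}(S)\,T^{-\alpha}$ holds.

**Corollary 3.5.** *Let Assumption 3.1 hold. If $\gamma B<1$, the error is $O(1/T)$. If $\gamma B\ge1$, it is $O(T^{-\alpha^*}\log T)$ and also at most $4H^2(K/T)^{\alpha^*/2}$, and*
$$\frac{\log(1/\gamma)}{\log B}\le\alpha^*\le\frac{\log(1/\gamma)}{\chi(B)}.$$
*The implied constants do not depend on $S$. For fixed $B$, we have $\alpha^*\sim(1-\gamma)/\chi(B)$ as $\gamma\to1$.*

For example, $\alpha^*=1/2$ when $\gamma=2\sqrt B/(B+1)$. For $B=2$ and $\gamma=0.99$, the exponent is about $0.14$.

**Remark 3.6.** Unequal but constant update frequencies are harmless. Suppose that $|\sum_{t<n}w_t(s)-\kappa_sn|\le D$ for all $s,n$, where $\kappa_s>0$. Then
$$\|e_T\|_\infty\le\frac{H\big(\eta^{-1}\log A+(1+2D)H\big)}{T\min_s\kappa_s}.$$
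This includes cyclic sweeps. Our lower bound uses frequencies that change: a state is updated often while its optimal action looks bad, and rarely while that action looks good.

### 3.3 Convergence of EPG

Occupancy measures can produce the same pattern of frequencies.

**Theorem 3.7.** *There is an absolute constant $S_0$ such that the following holds. Let $S\ge S_0$ and $10\le H\le S^{1/4}$, and let $1\le n\le S^{1/4}$ be an integer. There is an MDP with $S$ states and $A=100$ on which EPG, for every $\eta\in(0,1]$, satisfies*
$$V^*(\mu)-V^{\pi_t}(\mu)\ge\frac{\gamma^{12n}}{200}\qquad\text{for all }t\le S^{n/4}/\eta.$$

Taking $n=\lceil H/12\rceil$ shows that accuracy $1/2500$ can require more than $S^{H/48}$ iterations. For $\eta>1$, rescaling the rewards by $1/\eta$ gives the statement for $\eta=1$ with the error divided by $\eta$.

**Corollary 3.8.** *Let $\eta=1$, $A=100$, $S\ge S_0$, $H\ge10$, $\epsilon\le\min\{1/H,10^{-4}\}$, and $H\log(1/\epsilon)\le S^{1/4}$. The worst-case number of EPG iterations needed to reach $V^*(\mu)-V^{\pi_t}(\mu)\le\epsilon$ is*
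$$\exp\Theta\big(H\log S\,\log(1/\epsilon)\big).$$

### 3.4 Convergence with an entropy penalty

Add $\tau$ times the entropy of $\pi(\cdot|s)$ to the reward at $s$. Let $V_\tau^\pi$ be the resulting value, and let $Q_\tau^\pi=r+\gamma PV^\pi_\tau$. For $0<\eta\tau\le1$, consider

$$\pi_{t+1}(a|s)\propto\pi_t(a|s)^{1-\eta\tau w_t(s)}\exp\big(\eta w_t(s)Q_\tau^{\pi_t}(s,a)\big).\tag{4}$$

This update gradually forgets old action values. The next result adapts the synchronous analysis of [4].

**Proposition 3.9.** *Under Assumption 3.1, the iterates of (4) satisfy*
$$\|V^*-V^{\pi_T}\|_\infty\le\tau H\log A+H(1+\tau\log A)\Big(1-\frac{\eta\tau}{2H}\Big)^{\lfloor T/\lceil B\rceil\rfloor}.$$

For small $\epsilon$, the choice $\tau=\epsilon/(2H\log A)$ gives accuracy $\epsilon$ in $O\big(\frac{BH^2\log A}{\eta\epsilon}\log\frac H\epsilon\big)$ rounds. Neither $\eta$ nor $\tau$ depends on $B$.

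## 4 Conclusion

Under bounded update gaps, constant-step NPG has worst-case exponent $\alpha^*(\gamma,B)$. The exponent falls below one as soon as states may miss more than a $1-\gamma$ fraction of the rounds. The same mechanism makes exponentiated policy gradient exponentially slow, and regularization removes it. The number of actions in Theorem 3.4 may grow as $\bar\alpha$ approaches $\alpha^*$. The exact exponent for MDPs with only two actions remains open.

# Appendix

## A Algorithm Comparison

All policy methods below use constant step sizes.

| Method | State weights | Worst-case behavior |
|---|---|---|
| Value iteration [2] | Bounded gaps | $O(BH\log(H/\epsilon))$ rounds |
| NPG [1] | Synchronous | Error $O(1/T)$ |
| ANPG (Theorems 3.3, 3.4) | Bounded gaps | Error exponent exactly $\alpha^*(\gamma,B)$ |
| Projected gradient [1] | Occupancy | Polynomial time |
| EPG (Corollary 3.8) | Occupancy | $\exp\Theta(H\log S\log(1/\epsilon))$ rounds |
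| Softmax gradient [15] | Occupancy | At least $S^{2^{\Omega(H)}}$ rounds |

## B Convergence Proofs

Auxiliary notation is local to each subsection, except for $m$ and $z$ from B.1.

### B.1 Proof of Lemma 3.2

Fix $\alpha<1$, and put $z=u/\rho$ and $m=\alpha u^{\alpha-1}$. The tangents to $x^\alpha$ at $u$ and $z$ have slopes $m$ and $Bm$. By (3), both take the value $\lambda=\lambda(\alpha)$ at $x=1$. Strict concavity gives $z<1<u$, $\lambda>1$, and

$$x^\alpha\le\lambda+m(x-1),\qquad x^\alpha\le\lambda+Bm(x-1)\qquad(x\ge0),\tag{5}$$

with equality at $x=u$ and $x=z$, respectively. It follows that

$$\lambda(\alpha)=\max\big\{\mathbb EY^\alpha:\ Y\ge0,\ \mathbb E(Y-1)^+=B\,\mathbb E(1-Y)^+\big\}.$$

Indeed, (5) gives $Y^\alpha\le\lambda+m(Y-1)^+-Bm(1-Y)^+$, and a feasible distribution on $\{z,u\}$ attains equality.

The feasible set does not depend on $\alpha$. By the power mean inequality, $\lambda^{1/\alpha}$ is nondecreasing. Since $\lambda>1$, the function $\lambda$ is strictly increasing.

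As $\alpha\to1$, we have $(1-\alpha)u\to B-1$ and $u^{\alpha-1}\to1$, so $\lambda\to B$. As $\alpha\to0$, we have $u\to u_0=(B-1)/\log B>1$, and
$$\alpha^{-1}\log\lambda=\log u+\alpha^{-1}\log(1-\alpha+\alpha/u)\ \to\ \log u_0-1+1/u_0=\chi(B)>0.\qquad\square$$

### B.2 Proof of Theorem 3.3

We use summation by parts in the following form. If $a_0\ge\dots\ge a_{T-1}\ge0$, then

$$\sum_{t<n}b_t\le\kappa\ \text{ for all }1\le n\le T\quad\Longrightarrow\quad\sum_{t<T}a_tb_t\le\kappa a_0.\tag{6}$$

**Lemma B.1.** *Under any schedule, $e_t(s)$ and $q_t(s,a)$ are nonincreasing in $t$. For every $s$ and $n$,*
$$\sum_{t<n}w_t(s)\big(e_t-\gamma P^*e_t\big)(s)\le\eta^{-1}\log A+H.$$

*Proof.* Fix $s$ and suppress it. For any action distribution $p$, update (2) gives
$$\eta w_t\langle\pi_{t+1}-p,q_t\rangle=\mathrm{KL}(p\|\pi_t)-\mathrm{KL}(p\|\pi_{t+1})-\mathrm{KL}(\pi_{t+1}\|\pi_t).$$
Taking $p=\pi_t$ shows that $\langle\pi_{t+1},q_t\rangle\le e_t$ when $w_t>0$. Equality holds when $w_t=0$. The policy improvement theorem gives $V^{\pi_{t+1}}\ge V^{\pi_t}$, which proves monotonicity. In particular, $e_{t+1}\le\langle\pi_{t+1},q_t\rangle$.

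Now let $p$ be concentrated on the optimal action, so that $\langle p,q_t\rangle=\gamma P^*e_t$. Summing the identity yields
$$\sum_{t<n}w_t(e_{t+1}-\gamma P^*e_t)\le\eta^{-1}\log A.$$
Add $\sum_{t<n}w_t(e_t-e_{t+1})\le H$. $\square$

Fix $s$, and define
$$W(t)=\sum_{k<t}w_k(s),\qquad C(t)=\max_{0\le k\le t}\{W(k)+(t-k)/B\}.$$
Assumption 3.1 gives $W\le C\le W+1$. Since $C(t+1)=\max\{C(t)+1/B,W(t+1)\}$, the increments $c_t=C(t+1)-C(t)$ lie in $[1/B,1]$.

By (6), $\sum_{t<n}(c_t-w_t)e_t\le H$ and $\sum_{t<n}(w_t-c_t)P^*e_t\le0$. Lemma B.1 therefore gives

$$\sum_{t<n}c_t(e_t-\gamma P^*e_t)(s)\le\eta^{-1}\log A+2H=HK/B\qquad\text{for all }n.\tag{7}$$

The weights $c_t$ depend on the state. The next lemma converts them into common weights at the cost of a factor $\lambda=\lambda(\alpha)$.

**Lemma B.2.** *There are numbers $BK^{\alpha-1}\ge\psi_0\ge\psi_1\ge\dots\ge0$ such that*
$$n^\alpha-K^\alpha\le\sum_{t<n}\psi_tc_t\le\lambda n^\alpha\qquad\text{for all }n\ge0.$$

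*Proof.* If $\alpha=1$, take $\psi_t=B$. Otherwise, for integers $n\ge1$, define
$$\ell_n(x)=\lambda n^\alpha+Bmn^{\alpha-1}(x-C(n)).$$
We claim that $\ell_n(C(t))\ge t^\alpha$ for all integers $t\ge0$. For $t\ge n$, use the first inequality in (5) at $t/n$, together with $t-n\le B(C(t)-C(n))$. For $t\le n$, use the second, together with $n-t\ge C(n)-C(t)$.

The function $\phi(x)=\min\{BK^{\alpha-1}x,\ \inf_n\ell_n(x)\}$ is therefore concave and nondecreasing on $[0,\infty)$, with $\phi(0)=0$. It satisfies
$$n^\alpha-K^\alpha\le\min\{K^{\alpha-1}n,n^\alpha\}\le\phi(C(n))\le\lambda n^\alpha.$$
Take $\psi_t=[\phi(C(t+1))-\phi(C(t))]/c_t$. $\square$

Put $\omega_t=(t+1)^\alpha-t^\alpha$ and $\Psi=\sum_{t<T}\omega_te_t$. Three applications of (6), using Lemma B.2 and (7), give
$$\begin{aligned}
\sum_{t<T}(\omega_t-\psi_tc_t)e_t(s)&\le HK^\alpha,\\
\sum_{t<T}\psi_tc_t(e_t-\gamma P^*e_t)(s)&\le HK^\alpha,\\
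\gamma\sum_{t<T}(\psi_tc_t-\lambda\omega_t)(P^*e_t)(s)&\le0.
\end{aligned}$$
Their sum is $\Psi(s)\le2HK^\alpha+\gamma\lambda(P^*\Psi)(s)$. This holds for every $s$, so $\|\Psi\|_\infty\le2HK^\alpha/(1-\gamma\lambda)$. Monotonicity gives $T^\alpha e_T\le\Psi$, which proves the theorem. $\square$

### B.3 Proof of Theorem 3.4

We first construct error profiles for which the factor $\lambda$ is tight. We then realize these profiles by states of an MDP, and finally iterate the construction.

We may assume $\bar\alpha<1$. Fix $\alpha\in(\alpha^*,\bar\alpha)$ and the associated $\rho,u,z,m,\lambda$. Since $\gamma\lambda>1$, we can choose $\xi>0$ with
$$\gamma':=(1+B\xi)/\lambda<\gamma.$$
Put $L=B/(1-\alpha)$ and $L_0=L/(\gamma-\gamma')$. Note that $L_0>L>1$.

#### Step 1: Staircase profiles

For $c>0$ and $k\in\mathbb Z$, define
$$G_c(x)=(c\rho^k)^{-\alpha}\ \text{ on }[c\rho^{k-1},c\rho^k),\qquad
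v_c(x)=\begin{cases}1&\text{on }[c\rho^kz,c\rho^k),\\ 1/B&\text{on }[c\rho^k,c\rho^ku).\end{cases}$$
The intervals defining $v_c$ partition $(0,\infty)$ because $u=\rho z$. Also, $(\rho x)^{-\alpha}\le G_c(x)\le x^{-\alpha}$, so $G_c$ is integrable at zero.

By the equality cases in (5),
$$(cu)^\alpha(G_c-\lambda G_{cu})=\begin{cases}u^\alpha-\lambda=m(u-1)&\text{on }[cz,c),\\ z^\alpha-\lambda=-Bm(1-z)&\text{on }[c,cu).\end{cases}$$
Its integral against $v_c$ over $[cz,cu)$ is zero, and the positive part comes first. The same holds on every $[c\rho^kz,c\rho^ku)$. Hence

$$\lambda\int_0^xv_cG_{cu}\le\int_0^xv_cG_c\qquad(x>0).\tag{8}$$

For $j\ge0$, let $X_j=2(1+\xi)^j$, and define
$$f_j(x)=G_{u^j}(\max\{x,2\})\mathbf 1_{[0,X_j)}(x),\qquad \bar f_j=\gamma'f_j+L\mathbf 1_{[0,2)}.$$

**Lemma B.3.** *With $v=v_{u^j}$, we have $\int_0^xv(\bar f_j-f_{j+1})>0$ for every $x>0$.*

*Proof.* For $x\le2$, use $L>1>f_{j+1}$. For $x>2$, put $c=u^j$ and $y=\min\{x,X_j\}$. Since $\int_0^2vG_c<2L/B$,
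$$\int_0^xv\bar f_j\ge\gamma'\int_2^yvG_c+\frac{2L}B>\gamma'\int_0^yvG_c.$$
Since $G_c$ is nonincreasing and $1/B\le v\le1$, we have $\int_y^{(1+\xi)y}vG_c\le B\xi\int_0^yvG_c$. Together with (8), this gives
$$\int_0^xvf_{j+1}\le\int_0^{(1+\xi)y}vG_{cu}\le\frac{1+B\xi}\lambda\int_0^yvG_c=\gamma'\int_0^yvG_c.\qquad\square$$

#### Step 2: Realizing the profiles

We specify rewards through losses $\ell=1-r$. There is an absorbing terminal state with zero loss, and every state has an action with zero loss. Thus $V^*\equiv H$, and

$$q_t(s,a)=\ell(s,a)+\gamma\sum_{s'}P(s'|s,a)e_t(s').\tag{9}$$

Any unspecified transition probability goes to the terminal state. New states lead only to existing states, so adding them does not change the existing dynamics. Every state is updated in each *mandatory round*, meaning each $t$ with $\lfloor(t+1)/B\rfloor>\lfloor t/B\rfloor$. This ensures Assumption 3.1.

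For an integer $N\ge M$, call a state an *$(M,N)$-source* if
$$\sum_{t<N}e_t\ge M,\qquad\sum_{t\ge N}e_t\le1.$$
Given such a source, measure time in units of $U=2N$ and error in units of $h=\gamma M/(4L_0N)$.

All limits in this step are taken along an arbitrary sequence of MDPs with sources for which $M\to\infty$. The parameters $\eta,\gamma,B,\alpha$ stay fixed. Along such a sequence, $U\to\infty$, $hU\to\infty$, and $L_0h\le1$.

Let $f$ be a nonincreasing step function that is positive exactly on $[0,X)$. Call $f$ *realizable* if we can add a bounded number of states, each with a bounded number of actions and a binary schedule, so that one of them satisfies:

- **(a)** The function $x\mapsto e_{\lfloor Ux\rfloor}/h$ converges to $f$ in $L^1$ on every bounded interval.
- **(b)** For every $X'>X$, $\limsup\sum_{t\ge X'U}e_t\le\gamma$.

The bounds on the numbers of states and actions may depend on $f$, but not on the source.

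We verify (b) using the following **tail criterion**. Put $t'=\lceil X'U\rceil$. Suppose that an action $a^*$ has $\limsup\sum_{t\ge t'}q_t(a^*)\le\gamma$. Suppose also that every other action $a$ has loss at least $ch$ for a fixed $c>0$, and satisfies $q_{t'}(a)=O(h)$ and $\pi_{t'}(a)/\pi_{t'}(a^*)\to0$. Then (2) gives, uniformly over $t\ge t'$,
$$\pi_t(a)\le o(1)\exp\big(\eta-\eta ch\lfloor(t-t')/B\rfloor\big).$$
Therefore $\sum_{t\ge t'}\pi_t(a)q_t(a)=o(1)\cdot O(1/h)\cdot O(h)=o(1)$, and (b) follows.

**Lemma B.4.** *The function $b\mathbf 1_{[0,X)}$ is realizable for $0<b\le L_0$ and $1\le X\le2$.*

*Proof.* Add a state that is updated in every round and has two actions. *Stop* has loss $bh$ and terminates. *Continue* has zero loss and moves to the source with probability $\theta$.

Write $a_t=q_t(\text{continue})$. Because $bhXU\le\gamma M$, we can choose $\theta\le1$ so that $\sum_{t<N}a_t=bhXU$. The sequence $a_t$ is nonincreasing, and $\sum_{t\ge N}a_t\le\gamma$. The log-odds of stopping, $Z_t=\eta\sum_{k<t}(a_k-bh)$, therefore satisfy
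$$Z_t\ge\eta bht\quad(t\le N),\qquad Z_t=\eta bh(XU-t)+O(1)\quad(t\ge N).$$

Let $p_t\le e^{-Z_t}$ be the probability of continuing. Then $p_{\lfloor Ux\rfloor}$ tends to zero for $0<x<X$ and to one for $x>X$. Since $e_t=(1-p_t)bh+p_ta_t$, property (a) follows by bounded convergence once we show that $\sum_tp_ta_t=O(1)$.

Rounds $t\ge N$ contribute at most $\gamma$. Rounds $t<N$ with $a_t\le2bh$ contribute at most $\sum_t2bhe^{-\eta bht}=O(1)$. The remaining rounds form an initial segment. On that segment, $Z_t$ increases and $a_t\le2(Z_t-Z_{t-1})/\eta$ for $t\ge1$. Their contribution is at most
$$a_0+\frac2\eta\sum_te^{-Z_t}(Z_t-Z_{t-1})\le H+\frac2\eta.$$
This proves (a). The tail criterion gives (b). $\square$

**Lemma B.5.** *For every $j\ge0$ and $1\le X\le X_j$, the function $f_j\mathbf 1_{[0,X)}$ is realizable.*

*Proof.* Lemma B.4 covers $X\le2$, and hence $j=0$. Assume the claim for $j$. Let $f=f_{j+1}\mathbf 1_{[0,X)}$ with $X>2$, and put $v=v_{u^j}$. Write $f=b_k$ on $[x_k,x_{k+1})$, where
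$$b_0>\dots>b_n=0,\qquad x_0=0,\quad x_1\ge2,\quad x_n=X,\quad x_{n+1}=\infty.$$
We add a state with one action for each $k$, designed to be the preferred action on $(x_k,x_{k+1})$.

*Actions.* Consider the functions $g=\theta\bar f_j\mathbf 1_{[0,y)}$, where either $y=1$ and $0\le\theta\le1$, or $\theta=1$ and $1\le y\le X_j$. Associate with $g$ the following transition:

- With probability $\theta\gamma'/\gamma$, move to a state realizing $f_j\mathbf 1_{[0,y)}$.
- With probability $\theta(1-\gamma'/\gamma)$, move to a state realizing $L_0\mathbf 1_{[0,\min\{y,2\})}$.

After rescaling, the continuation term in (9) converges to $g$ in $L^1$ on bounded intervals.

Set $g_0=0$. For $k\ge1$, Lemma B.3 and the intermediate value theorem provide such a function $g_k$, with parameters $\theta_k$ and $y_k\le x_k$, satisfying
$$\int_0^\infty vg_k=\int_0^{x_k}v(f-b_k).$$
Give action $k$ the loss $b_kh$ and the transition associated with $g_k$. Its rescaled error $q_t(k)/h$ converges to $b_k+g_k$. None of the functions $g_k$ depends on the source, so the number of added states is bounded.

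*Cumulative errors.* Put $D_k(x)=\int_0^xv(b_k+g_k-f)$. By construction, $D_k=0$ on $[x_k,x_{k+1}]$. It is positive at every other $x>0$. For $x>x_{k+1}$, this follows from $b_k>f$ beyond $x_{k+1}$. For $k\ge1$ and $x<x_k$, there are three cases:

- If $x\ge y_k$, then $D_k(x)=\int_x^{x_k}v(f-b_k)>0$.
- If $x<y_k$ and $\theta_k=1$, then $D_k(x)\ge\int_0^xv(\bar f_j-f_{j+1})>0$.
- If $x<y_k=1$, then $b_k+g_k-f$ is constant on $[0,1)$. This constant is positive because $D_k(1)>0$ by the first case.

*Schedule.* Update the new state in all mandatory rounds and in all rounds $t\ge1$ with $v(t/U)=1$. Then $U^{-1}\sum_{t<Ux}w_t\to\int_0^xv$ for each $x$. Since $b_k+g_k$ is a step function,
$$\frac1{hU}\sum_{t<\lfloor Ux\rfloor}w_tq_t(k)\ \longrightarrow\ D_k(x)+\int_0^xvf.$$
As $hU\to\infty$, the policy at round $\lfloor Ux\rfloor$ concentrates on action $k$ for $x\in(x_k,x_{k+1})$. On that interval, $b_k+g_k=f$.

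Thus $\sum_k\pi_{\lfloor Ux\rfloor}(k)(b_k+g_k(x))$ converges to $f(x)$ boundedly almost everywhere. Together with the $L^1$ convergence of the action errors, this proves (a).

For (b), apply the tail criterion with $a^*=n$. The successors of this action satisfy (b) for every $X'>X$, because $y_n\le X$. The bound $q_{t'}(k)=O(h)$ follows from monotonicity and $L^1$ convergence. The probability ratios tend to zero because $D_k(X')>0=D_n(X')$ for $k<n$. $\square$

#### Step 3: Iteration

Let $X=X_j$ and $\Gamma=\lceil3X\rceil\le4X$. Since $\alpha<\bar\alpha$, we can fix $j$ so large that
$$\frac{\gamma(\rho X)^{-\alpha}}{8L_0}\ge4\Gamma^{-\bar\alpha}.$$
We have $f_j\ge(\rho X)^{-\alpha}$ on $[0,X)$. Lemma B.5 holds along every sequence of sources with $M\to\infty$. Hence there is $M_0$ such that, for every source with $M\ge M_0$, the state realizing $f_j$ satisfies

$$e_t\ge\frac h2(\rho X)^{-\alpha}\ge4\Gamma^{-\bar\alpha}\frac MN\quad(t\le XN),\qquad\sum_{t\ge\Gamma N}e_t\le1.\tag{10}$$

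The first inequality follows from (a) on $[X/2,X)$ and monotonicity. The last follows from (b), since $\Gamma N\ge\frac32XU$. By (10), the new state is a $(\Gamma^{1-\bar\alpha}M,\Gamma N)$-source, so the construction can be repeated.

To start, take a state with $A_0$ terminating actions, one with loss zero and the others with loss one. Update it in every round. Its error is
$$e_t=\frac{(A_0-1)e^{-\eta t}}{1+(A_0-1)e^{-\eta t}}.$$
For sufficiently large constants $A_0$ and $N_0$, it is an $(M_0,N_0)$-source.

After $n$ repetitions, the MDP has $O(n)$ states and $O(1)$ actions per state. By (10), some state has error at least $\Gamma^{-n\bar\alpha}M_0/N_0$ through round $\Gamma^{n-1}$. Taking $n=\lceil\log_\Gamma T\rceil+1$ proves the theorem. $\square$

### B.4 Proof of Corollary 3.5 and Remark 3.6

If $\gamma B<1$, take $\alpha=1$ in Theorem 3.3. Otherwise, Lemma 3.2 gives $\gamma\lambda(\alpha)\le\gamma^{1-\alpha/\alpha^*}$ for $\alpha<\alpha^*$. The two error bounds follow by taking $\alpha=\alpha^*-1/\log T$ for large $T$, and by taking $\alpha=\alpha^*/2$ with $1-\sqrt\gamma\ge1/(2H)$. The claims about $\alpha^*$ follow from $\log(1/\gamma)=\log\lambda(\alpha^*)$ and Lemma 3.2.

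For the remark, Lemma B.1 and two applications of (6) give
$$\kappa_s\sum_{t<T}(e_t-\gamma P^*e_t)(s)\le\eta^{-1}\log A+(1+2D)H.$$
Divide by $\kappa_s$, take the state maximizing $\sum_{t<T}e_t(s)$, and use monotonicity. $\square$

### B.5 Proof of Theorem 3.7

**The MDP.** Use the loss convention of (9). Put $\delta=1-\gamma\le0.1$, $h_k=\gamma^{6k}/32$, and $F=\lfloor S/(4n)\rfloor$. There are chain states $s_0,\dots,s_{2n}$ and relay states $r_1,\dots,r_{2n}$. Each has one action of type I and 99 identical actions of type II.

| State | Type I (zero loss) | Type II |
|---|---|---|
| $s_0$ | Terminate | Loss $2h_0$, terminate |
| $s_k$, $k\ge1$ | Move to $s_{k-1}$ | Loss $h_k$, terminate |
| $r_k$ | Move to $s_{k-1}$ with probability $\gamma^3$ | Zero loss, move to $s_k$ |

Each relay has $F$ booster states, whose only action leads to it with zero loss. For large $S$, this uses at most $S$ states. The remaining states terminate with zero loss. Each relay will send traffic to $s_k$ while $s_k$ learns the wrong action, and withdraw it before that mistake is undone.

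**The dynamics.** Put $\nu_t=Sd^{\pi_t}/\delta$ and $\hat\eta=\eta\delta/S$. Then
$$\nu_t(s)=1+\gamma\sum_{s'}\nu_t(s')P^{\pi_t}(s|s').$$
Nonterminal states are visited at most once, so they have $\nu_t\le S$. Every relay has $\nu_t=J:=1+\gamma F$, and $J\delta\ge\sqrt S/5$. Let $g=\hat\eta\gamma J\le\delta$ and $\sigma(x)=1/(1+e^{-x})$.

Let $x_t^k$ and $y_t^k$ be the log-odds of type II at $s_k$ and $r_k$. Both start at $\log99$. For a fixed $k\ge1$, write
$$a_t=\gamma e_t(s_{k-1}),\qquad b_t=\gamma^2a_t-e_t(s_k).$$
Then
$$\begin{aligned}
e_t(s_k)&=\sigma(x_t^k)h_k+\sigma(-x_t^k)a_t,\\
x_{t+1}^k-x_t^k&=\big(g\sigma(y_t^k)+\hat\eta\,\iota_t^k\big)(a_t-h_k),\\
y_{t+1}^k-y_t^k&=gb_t.
\end{aligned}\tag{11}$$
Here $\iota_t^{2n}=1$, and for $0\le k<2n$,
$$\iota_t^k=1+\gamma\nu_t(s_{k+1})\sigma(-x_t^{k+1})+\gamma^4J\sigma(-y_t^{k+1}).$$

Induction on $k$ gives $a_0\le2\gamma^{-5}h_k\le3.4h_k$ and $e_0(s_k)\le2h_k$. By monotonicity, $|b_t|\le3.4h_k$ for all $t$. Since $h_k\le1/32$,

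$$b_t^2\le\gamma h_k/2.\tag{12}$$

All log-odds change by at most $\delta$ per round. Let $T_k$ be the first round with $e_t(s_k)<\gamma h_k$. It is finite by Theorem 3.3.

**Before $T_{k-1}$.** For $t<T_{k-1}$, we have $a_t\ge\gamma^{-4}h_k$, so $a_t-h_k\ge4\delta h_k$. Thus $x_t^k$ increases, $\sigma(-x_t^k)\le0.01$, and $e_t(s_k)\ge h_k$. Moreover,

$$b_t\ge(\gamma^2-0.01)(a_t-h_k)-(1-\gamma^2)h_k\ge0.3(a_t-h_k)\ge\delta h_k.\tag{13}$$

It follows that $T_k\ge T_{k-1}$ and

$$\min\{x_t^k,y_t^k\}\ge\log99+g\delta h_kt\qquad(t\le T_{k-1}).\tag{14}$$

**The first state.** Let $T'$ be the first round with $x_t^0<\log3$. For $t<T'$, we have $e_t(s_0)\ge1.5h_0$, so $T'\le T_0$. At level $k=1$ and these times, $a_t-h_1\ge0.45h_0$. By (13), both $a_t-h_1$ and $b_t$ are at least $h_0/8$. Equation (11) now gives
$$\hat\eta(\iota_t^0-1)\le\frac8{h_0}\Big[e^{-x_t^1}(x_{t+1}^1-x_t^1)+e^{-y_t^1}(y_{t+1}^1-y_t^1)\Big].$$
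By comparison with an integral, each bracketed term sums over $t<T'$ to at most $e^{0.1}/99\le1/80$. Since $x_{t+1}^0-x_t^0=-2h_0\hat\eta\,\iota_t^0$, we obtain
$$\log3>\log99-0.4-2h_0\hat\eta T'.$$
Hence $T_0\ge1/(h_0\hat\eta)$.

**Amplification.** Put $\Lambda_k=g\delta h_kT_{k-1}$. For $1\le k\le n$, we claim that

$$\Lambda_k\ge10\log S\quad\Longrightarrow\quad T_k\ge0.1\,\gamma J\delta\,T_{k-1}.\tag{15}$$

For $T_{k-1}\le t<T_k$, inequality (14) at level $k+1$ gives $x_t^{k+1},y_t^{k+1}\ge\gamma^6\Lambda_k\ge5\log S$. Thus $\iota_t^k\le2$ in these rounds.

Consider the potential
$$\Theta_t=\gamma^2x_t^k-\log(1+e^{y_t^k}),$$
which satisfies $\Theta_0\ge-1$. For $|\Delta|\le1$,
$$\log(1+e^{y+\Delta})-\log(1+e^y)\le\sigma(y)(\Delta+\Delta^2).$$
For $t<T_k$, we also have $b_t\le\gamma^2(a_t-h_k)-\gamma\delta h_k$. Combining these facts with (11), (12), and $g\le\delta$ gives
$$\Theta_{t+1}-\Theta_t\ge\tfrac12\gamma g\delta h_k\,\sigma(y_t^k)+\gamma^2\hat\eta\,\iota_t^k(a_t-h_k).$$
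The right side is at least $0.4g\delta h_k$ for $t<T_{k-1}$, and at least $-2\hat\eta h_k$ for $T_{k-1}\le t<T_k$.

At round $T_k$, we have $\sigma(x^k_{T_k})<\gamma$, so $\Theta_{T_k}\le\log H$. Therefore
$$2\hat\eta h_kT_k\ge0.4\Lambda_k-1-\log H\ge0.2\Lambda_k,$$
which proves (15).

**Conclusion.** Since $J\delta\ge\sqrt S/5$, for sufficiently large $S$ we have
$$\Lambda_1\ge\gamma^7J\delta\ge10\log S,\qquad0.1\gamma J\delta\ge S^{1/4}\ge\gamma^{-6}.$$
By induction, (15) gives $T_k\ge S^{1/4}T_{k-1}$ and $\Lambda_{k+1}\ge\Lambda_k$ for every $k\le n$. Hence $T_n>S^{n/4}/\eta$.

For $t<T_n$ and $k>n$, we have $e_t(s_k)\ge h_k$ and $b_t\ge0$. Both action types at $r_k$ therefore have error at least $\gamma h_k$. Its boosters have error at least $\gamma^2h_{2n}$. There are $nF\ge S/5$ such boosters, so
$$V^*(\mu)-V^{\pi_t}(\mu)\ge\gamma^2h_{2n}/5\ge\gamma^{12n}/200.\qquad\square$$

### B.6 Proof of Corollary 3.8

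Apply Corollary 3.5 with $B=HS$. Then $\alpha^*\ge1/(H\log(HS))$, so
$$\big\lceil K(4H^2/\epsilon)^{2H\log(HS)}\big\rceil$$
iterations suffice. This gives the upper bound, since $H\le S$ and $H\le1/\epsilon$.

For the lower bound, take the largest $n$ with $\gamma^{12n}/200>\epsilon$. Under the stated conditions, $n=\Theta(H\log(1/\epsilon))$ and $1\le n\le S^{1/4}$. Theorem 3.7 applies. $\square$

### B.7 Proof of Proposition 3.9

Put $\beta=\eta\tau$ and $Q_t=Q_\tau^{\pi_t}$. Update (4) is equivalent to $\pi_t\propto\exp(\zeta_t/\tau)$, where
$$\zeta_0=0,\qquad\zeta_{t+1}=(1-\beta w_t)\zeta_t+\beta w_tQ_t.$$

At each state, $\pi_t$ maximizes $\Omega(p,\zeta_t)$, where $\Omega(p,\zeta)=\langle p,\zeta\rangle-\tau\sum_ap_a\log p_a$. This function is affine in $\zeta$. Comparing the maximizers for $\zeta_t$ and $\zeta_{t+1}$ gives $\Omega(\pi_{t+1},Q_t)\ge\Omega(\pi_t,Q_t)$. Policy improvement then gives $Q_{t+1}\ge Q_t\ge0$. By induction,
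$$\zeta_t\le\zeta_{t+1}\le Q_t\le Q_\tau^*.$$

Thus $\Delta_t=\|Q_\tau^*-\zeta_t\|_\infty$ is nonincreasing, and
$$V_\tau^{\pi_t}=\Omega(\pi_t,Q_t)\ge\max_p\Omega(p,\zeta_t)\ge V_\tau^*-\Delta_t.$$
Hence $Q_\tau^*-Q_t\le\gamma\Delta_t$. For $t\ge k$, we obtain the entrywise inequality
$$Q_\tau^*-\zeta_{t+1}-\gamma\Delta_k\le(1-\beta w_t)(Q_\tau^*-\zeta_t-\gamma\Delta_k).$$
Every state receives total weight at least one in $\lceil B\rceil$ rounds. Therefore
$$\Delta_{k+\lceil B\rceil}\le\big(\gamma+(1-\gamma)e^{-\beta}\big)\Delta_k\le\Big(1-\frac\beta{2H}\Big)\Delta_k.$$
The proposition follows from $\Delta_0\le H(1+\tau\log A)$, $V^*\le V_\tau^*$, and $V^\pi\ge V_\tau^\pi-\tau H\log A$. $\square$
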